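# How Many Neighbors Does a Graph Convolution Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Ma et al. (2022) state that, in the two-class contextual stochastic block model, a graph convolution lowers a node's misclassification probability once its degree exceeds $(p+q)^2/(p-q)^2$. Their argument treats the aggregated feature as Gaussian. It is a Gaussian mixture, and the statement fails at every degree when the class means are far enough apart. We determine the correct threshold. Let
$$D=\frac{(p+q)^2}{(p-q)^2}+\frac{\|\boldsymbol\mu_1-\boldsymbol\mu_2\|_2^2}{4\log\frac{(p+q)^2}{4pq}}.$$
The convolution lowers the error of every node of degree at least $D$, and raises the error of every node of degree at most $D-1$. This holds at every graph size, density and feature separation, under both homophily and heterophily. At most one degree is left undecided, and neither end of the window can be improved by a constant. We also show that the original condition is necessary for any aggregator of the neighbors' features to help.

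## 1 Introduction

A graph convolutional network (GCN; Kipf & Welling, 2017) replaces the feature of a node by an average over its neighbors. Averaging reduces feature noise, but it also mixes the classes. Ma et al. (2022) argued that the balance depends on how distinguishable the neighborhoods of the classes are, and not on homophily. Their Theorem 2 makes this quantitative in the contextual stochastic block model (CSBM) with edge probabilities $p$ within classes and $q$ across them. It states that averaging helps a node whose degree exceeds $(p+q)^2/(p-q)^2$.

A small example shows that a term is missing. Take $p=9q$ or $q=9p$, with unit-variance features whose class means are at distance $4$. The criterion predicts a gain at degree two. The node's own feature gives error $2.3\%$. However, its two neighbors have different labels $18\%$ of the time, and then their average is pure noise. The convolved feature has error $10.2\%$.

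**Present work.** We find the missing term. The difficulty is that the randomness of the neighbors' labels cannot be summarized by a variance. With accurate features, the error comes from atypical neighborhoods and depends even on the parity of the degree. We handle all regimes by writing the error as a contour integral and comparing it with a Gaussian tail along a path of steepest descent.

**Our contributions.** (1) We show that the condition of Ma et al. is necessary for any aggregator to help, and that above it the GCN operation helps exactly when the feature separation is below a critical value. (2) We give the degree threshold in closed form, up to a window of optimal length one. (3) We show that the earlier criteria, including the recent signal-to-noise boundary of Choi et al. (2027), can underestimate the required degree by an arbitrarily large factor.

## 2 Preliminaries

### 2.1 The contextual stochastic block model

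Each node $i$ receives an independent uniform label $y_i\in\{1,2\}$ and a feature $\mathbf x_i\sim N(\boldsymbol\mu_{y_i},\mathbf I)$, where $\boldsymbol\mu_1\ne\boldsymbol\mu_2$. Distinct nodes are joined independently, with probability $p$ if their labels agree and $q$ otherwise (Deshpande et al., 2018). We assume $p,q>0$ and $p\neq q$, and write
$$s=\frac{\|\boldsymbol\mu_1-\boldsymbol\mu_2\|_2}{2},\qquad \lambda=\frac{|p-q|}{p+q},\qquad \ell=\log\frac{1}{1-\lambda^2}=\log\frac{(p+q)^2}{4pq}.$$
Given $y_i$ and $\deg(i)$, the labels of the neighbors are independent, and each equals $y_i$ with probability $h=p/(p+q)$. This is exact for every number of nodes. It is also the sampling assumption of Ma et al.

### 2.2 Graph convolution and its error

As in Ma et al., the GCN operation outputs $\mathbf h_i=\deg(i)^{-1}\sum_{j\in\mathcal N(i)}\mathbf x_j$. Let $\mathcal P$ be the hyperplane that perpendicularly bisects the segment between the class means. When $p<q$, its two sides are exchanged for classifying $\mathbf h_i$. We write $\varphi$, $\Phi$ and $Q=1-\Phi$ for the standard normal density, distribution function and tail.

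**Proposition 1.** *Condition on $\deg(i)=d\ge1$. The hyperplane $\mathcal P$ is Bayes optimal both for $\mathbf x_i$ and for $\mathbf h_i$. Its errors are, respectively, $Q(s)$ and*
$$E_d=\mathbb E\,Q\big(sS/\sqrt d\big),$$
*where $S$ is a sum of $d$ independent signs of mean $\lambda$.*

Mixture formulas of this kind are due to Dalle & Thiran (2024). We include the short proof in Appendix A.

**Definition 1.** The GCN operation *helps* at degree $d$ if $E_d<Q(s)$, and *hurts* if $E_d>Q(s)$.

By Proposition 1, this comparison is unchanged if we allow a nonlinear classifier on top of the features.

## 3 Graph Convolution under Homophily and Heterophily

### 3.1 When can the neighbors help at all?

The proof of Ma et al. in effect replaces $S$ by its mean, which gives the error $Q(\sqrt d\,\lambda s)$. This quantity is in fact a lower bound, and it applies to every aggregator.

**Theorem 1.** *Consider a node of degree $d\geq 1$.*

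*(a) Every classifier based on the $d$ individual features of its neighbors has error at least $Q(\sqrt d\,\lambda s)$. In particular, none improves on $\mathbf x_i$ when $d\le1/\lambda^2$.*

*(b) If $d\le1/\lambda^2$, the GCN operation hurts for every $s>0$. If $d>1/\lambda^2$, there is a unique $s_*\in(0,\infty)$ such that it helps for $s<s_*$ and hurts for $s>s_*$.*

The proof is in Appendix A. Since $s_*$ is finite, no degree condition that ignores the features can be sufficient.

### 3.2 How many neighbors are enough?

We now state our main result.

**Theorem 2.** *For any CSBM as above, let*
$$D=\frac1{\lambda^2}+\frac{s^2}{\ell}.$$

*(a) The GCN operation helps at every degree $d\ge D$.*

*(b) It hurts at every degree $1\le d\le D-1$.*

*(c) For every $\epsilon>0$, (a) is false with $D-\epsilon$ in place of $D$, and (b) is false with $D-1+\epsilon$ in place of $D-1$.*

The proof is in Appendix B. In terms of Theorem 1, the result locates the critical separation:
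$$\ell\,(d-1/\lambda^2)<s_*^2<\ell\,(d+1-1/\lambda^2).$$

The first term of $D$ is the threshold of Ma et al., which we recover as $s\to0$ or $\lambda\to1$. The second term is a ratio of two error exponents. The node's own feature has exponent $s^2/2$, while each neighbor's label contributes $\ell/2$, the Chernoff information between the two neighborhood distributions.

**Observation 1 (Homophily and heterophily).** The errors are invariant under $h\mapsto1-h$. The qualitative conclusion of Ma et al., that homophily is not needed, therefore stands.

**Observation 2 (Accurate features need nearly pure neighborhoods).** By Theorem 2(b), the operation can help at degree $d$ only if $4h(1-h)<e^{-s^2/d}$.

## 4 Revisiting Earlier Criteria

Choi et al. (2027, Proposition 1) include the variance of the neighbors' labels in a signal-to-noise ratio. They find that this ratio improves when the degree exceeds
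$$F=\frac{1+s^2(1-\lambda^2)}{\lambda^2}.$$
Their statement concerns the ratio, and Theorem 2 shows how far it is from governing the error. We have $D-F=\delta s^2$, where $\delta=1/\ell-1/(e^\ell-1)>0$. As $s\to\infty$, the quotient $D/F$ tends to $\lambda^2/(\ell(1-\lambda^2))$, which is unbounded as $\lambda\to1$.

In the example of the introduction, $1/\lambda^2=1.56$, $F=3.81$ and $D=5.48$. The raw error is $0.0228$, and Proposition 1 gives the following errors after convolution.

| $d$ | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|
| $E_d$ | 0.1019 | 0.0550 | 0.0346 | 0.0218 | 0.0137 |
| Theorem 2 | hurts | hurts | hurts | undecided | helps |

## 5 Related Work

Baranwal et al. (2021) showed that a convolution improves linear separability in the CSBM when degrees are large. Wang et al. (2024) extended the analysis of Ma et al. to general multi-class patterns at mean degree $\omega(\log^2n)$, with a gain that does not depend on the feature separation. Luan et al. (2023) compared Bayes errors in a model with Gaussian aggregated features. The closest works are Dalle & Thiran (2024), who derive the mixture law and find numerically that a single Gaussian is inadequate, and Choi et al. (2027), discussed above. To our knowledge, no earlier work locates the degree at which the true error improves to within an additive constant.

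A separate line studies nonlinear message passing that retains the node's own feature (Baranwal et al., 2023; Baranwal, 2026). The condition $d\lambda^2>1$ appears there as the Kesten–Stigum threshold. Theorem 1(a) is a one-step Gaussian relative of the information bounds of Evans et al. (2000).

Our proofs use the comparison theorem of Blackwell (1953), the polar formula of Craig (1991) for $Q$, Lindeberg's replacement method, and the classical method of steepest descent. Lemma 2 is in the spirit of the Gaussian bounds for binomial tails of Zubkov & Serov (2013). Lemma 3 refines the quadratic bound on relative entropy associated with Kearns & Saul (1998).

## 6 Conclusion

The number of neighbors that a graph convolution needs is, to within one, the sum of a term set by the graph and a term that grows with the squared feature separation. The first term alone determines whether any aggregator can ever help. Both terms treat homophily and heterophily alike. Appendix C describes what the analysis leaves open.

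## Appendix A: Proofs of Proposition 1 and Theorem 1

Throughout, $a=\operatorname{artanh}\lambda$, $\tau=s/\sqrt d$ and $\Psi=\frac12-Q$. Note that $\ell=2\log\cosh a$. If $b_k$ is the probability that a sum of $d$ fair signs equals $k$, then
$$\mathbb P(S=k)=b_k\,e^{ak-d\ell/2}.\tag{1}$$
Hence $\pi_k:=\mathbb P(S=k)-\mathbb P(S=-k)\ge0$ for $k>0$.

**Proof of Proposition 1.** The degree is independent of $y_i$, and the feature components orthogonal to $\boldsymbol\mu_1-\boldsymbol\mu_2$ are independent noise. The signed distance of $\mathbf h_i$ from $\mathcal P$, multiplied by $\sqrt d$, has the law of $\pm(\tau S+g)$. Here $g\sim N(0,1)$, and the sign is determined by $y_i$ and by the sign of $p-q$. The two class densities differ at $x$ by $\sum_{k>0}\pi_k[\varphi(x-\tau k)-\varphi(x+\tau k)]$, which has the sign of $x$. Thresholding at zero is therefore optimal, with error $\mathbb E\,Q(\tau S)$. The claim for $\mathbf x_i$ is the standard Gaussian case. ∎

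**Proof of Theorem 1(a).** Under the two hypotheses, the signed distance of one neighbor's feature from $\mathcal P$ has distribution functions $U\mp\lambda W$, where
$$U=\tfrac12[\Phi(x+s)+\Phi(x-s)],\qquad W=\tfrac12[\Phi(x+s)-\Phi(x-s)].$$
The likelihood ratio $\cosh(sx+a)/\cosh(sx-a)$ is increasing, so the most powerful tests are threshold tests. The function $(\Phi^{-1})'$ is convex, since $(\Phi^{-1})'''(\Phi(z))=(1+2z^2)/\varphi(z)^3$. Its average over $[U-\lambda W,U+\lambda W]$ is thus at most its average over $[U-W,U+W]$. This gives
$$\Phi^{-1}(U+\lambda W)-\Phi^{-1}(U-\lambda W)\le2\lambda s.$$
So at every level, the best test based on one neighbor has no more power than the best test between $N(\lambda s,1)$ and $N(-\lambda s,1)$.

Blackwell's theorem for two hypotheses says that an experiment dominated in this sense is a randomized function of the dominating one. Applying it independently to each neighbor, we can simulate all $d$ features from $d$ independent $N(\pm\lambda s,1)$ observations. These have Bayes error $Q(\sqrt d\,\lambda s)$. ∎

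**Proof of Theorem 1(b).** Let $G(s)=Q(s)-E_d=\sum_{k>0}\pi_k\Psi(sk/\sqrt d)-\Psi(s)$. Then $G(0)=0$ and $G(\infty)=\frac12(\sum_k\pi_k-1)<0$. Moreover,
$$\frac{G'(s)}{\varphi(s)}=\sum_{k>0}\pi_k\frac{k}{\sqrt d}\,e^{s^2(1-k^2/d)/2}-1$$
is convex in $s^2$ and equals $\sqrt d\,\lambda-1$ at zero. Hence $J=\{s\ge0:G'(s)\le0\}$ is a nonempty interval, which contains $0$ exactly when $d\lambda^2\le1$. The analytic function $G$ strictly increases before $J$ and strictly decreases on $J$. After $J$ it increases to a negative limit. Both claims follow. ∎

## Appendix B: Proof of Theorem 2

### B.1 Reductions and notation

By monotone coupling of the signs, $E_d$ strictly decreases in $\lambda$. For fixed $s$, the threshold $D$ decreases continuously from $\infty$ to $1$ as $\lambda$ runs over $(0,1)$. It therefore suffices to prove (a) when $D=d$, and (b) when $D=d+1$.

We regard the following quantities as functions of $\ell$:
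$$\lambda^2=1-e^{-\ell},\quad a=\tfrac\ell2+\log(1+\lambda),\quad \kappa=\frac{\ell}{\lambda^2},\quad r=\frac{a\lambda}{\ell},\quad \delta=\frac1\ell-\frac1{e^\ell-1}.$$
The functions $\kappa$, $\delta\ell$, $\ell/a$ and $a/\lambda$ are increasing, and $\delta$ decreases from $1/2$ to $0$. The series $\ell=\sum_{k\ge1}\lambda^{2k}/k$ and $a\lambda=\sum_{k\ge1}\lambda^{2k}/(2k-1)$ show that $r$ decreases from $1$, because the ratio of their coefficients decreases. They also show that $d(a^2)/d\ell=a/\lambda$ lies between $1+\ell/3$ and $1+\ell/2$. Hence
$$\ell+\ell^2/6\le a^2\le\ell+\ell^2/4.\tag{2}$$
The definition of $D$ can be rewritten as
$$D\ell=s^2+\kappa,\qquad 1+s^2=\ell\,(D-1+\delta).\tag{3}$$

Let $R(x)=e^{x^2/2}Q(x)$. On $x>0$, $R$ decreases and $xR(x)$ increases. The standard bounds $x+\frac{x}{x^2+2}\le\frac{\varphi(x)}{Q(x)}\le\frac{x+\sqrt{x^2+4}}2$ (Laplace's continued fraction; Birnbaum, 1942) give
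$$\frac1{R(x)}\le\sqrt{2\pi(2+x^2)},\qquad\text{and}\qquad \frac1{R(x)}\ge\sqrt{2\pi(1+x^2)}\ \text{ if }x^2\ge2.\tag{4}$$
Finally, put
$$T=\frac{1+s^2}{d},\qquad \omega=\frac{\tau}{\sqrt{1+s^2}},\qquad A=\sqrt{a^2+\pi^2/4},\qquad \Theta(x)=2\sum_{k\ge1}e^{-\pi^2k^2/(2x)}.$$
The function $\Theta$ is increasing, and so is $\Theta(x)/x$ for $x\le\pi^2/2$. The inequality $e^{-z}\le1/(ez)$ gives $\Theta(x)\le2x/(3e)$.

All decimal bounds below are values of these explicit functions at interval endpoints, rounded in the safe direction.

### B.2 Degrees one and two, and part (c)

For $d=1$, part (a) is vacuous and part (b) follows from Theorem 1(b).

For $d=2$ we have $E_2=\frac12-\lambda\Psi(\sqrt2s)$. The two errors agree at $\lambda_c=\Psi(s)/\Psi(\sqrt2s)$, so we must show that $2<D<3$ at $\lambda=\lambda_c$. Write $\lambda_c^{-2}=1+y$, so that $\ell=\log(1+1/y)$. The goal becomes
$$(1-y)\ell<s^2<(2-y)\ell.$$

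Let $V=\exp(-s^2/(2\cos^2\alpha))$ with $\alpha$ uniform on $[0,\pi/4]$. Computing the Gaussian measure of a square in polar coordinates gives $4\Psi(s)^2=\mathbb E[1-V]$ and $4\Psi(\sqrt2s)^2=\mathbb E[1-V^2]$. Thus $y=\mathbb E[V(1-V)]/\mathbb E[1-V]$, and
$$e^{-s^2}\le y\le\mathbb EV\le\min\{e^{-s^2/2},\,4Q(s)\}.$$

For the left inequality, $y\log(1/y)>y(1-y)\ge(1-y)\log(1+y)$. Therefore $(1-y)\ell<\log(1/y)\le s^2$.

For the right inequality, note that
$$(2-y)\ell\ge2\log(1/y)-1/e+(2-y)\log(1+y).$$

- If $y\ge1/4$, the last term is at least $0.39>1/e$, and $2\log(1/y)\ge s^2$.
- If $s\ge1.5$, then $y\le4R(1.5)e^{-s^2/2}$, so $2\log(1/y)\ge s^2+0.38>s^2+1/e$.
- Otherwise, $(2-y)\ell>1.75\log5>2.25>s^2$.

For part (c), first take $d\geq2$, $\lambda^2=1/d$ and $s\to0$. Then $D\to d$, while the operation hurts by Theorem 1(b). Next take $d=2$ and $s\to\infty$. Since $4(Q(s)-Q(\sqrt2s))\le y\le e^{-s^2/2}$, at $\lambda_c$ we have $\ell\sim s^2/2$ and $D\to3$. The operation helps for $\lambda$ slightly above $\lambda_c$. This proves (c).

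From now on, $d\ge3$.

### B.3 A contour integral for the error

For $\gamma>0$ we have $Q(x)=\frac1{2\pi i}\int_{\gamma-i\infty}^{\gamma+i\infty}e^{z^2/2-zx}\,dz/z$. Substituting $x=\tau S$ and $z=t/\tau$, and taking expectations, we obtain
$$E_d=\frac1\pi\operatorname{Im}\int M(t)^d\,\frac{dt}{t},\qquad M(t)=e^{t^2/(2s^2)}\,\frac{\cosh(a-t)}{\cosh a}.\tag{5}$$
The path may be any path in $\operatorname{Re}t>0$ that starts on the real axis and ends by running up a vertical line. Define
$$\mathcal T(x)=\frac1\pi\int_{\pi/2}^\infty\frac{|M(x+iv)|^d}{|x+iv|}\,dv.$$

**Lemma 1.** $\mathcal T(a)\le M(a)^dR(s)\sqrt T\,\Theta(T)/A$.

*Proof.* We have $|M(a+iv)|^d=M(a)^d|\cos v|^de^{-v^2/(2\tau^2)}$. For $v\ge\pi/2$, use $|a+iv|\ge A$ and $|\cos v|^d\le\sum_{k\ge1}e^{-d(v-k\pi)^2/2}$. Since
$$\int_{\mathbb R}e^{-d(v-k\pi)^2/2-v^2/(2\tau^2)}\,dv=\sqrt{2\pi}\,\omega\,e^{-\pi^2k^2/(2T)},$$
we get $\mathcal T(a)\le M(a)^d\omega\,\Theta(T)/(\sqrt{2\pi}A)$. Finally, (4) and $s^2(2+s^2)\le(1+s^2)^2$ give
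$$\omega/\sqrt{2\pi}\le R(s)\sqrt T.\tag{6}$$
∎

On $\operatorname{Re}t<a$, let $f=\log M$ be the branch that is real on the real axis, so $f(0)=0$. On the real axis $f$ is strictly convex. Its minimizer $c$ satisfies $c=s^2\tanh(a-c)$, so it lies in $(0,x_1)$, where $x_1=\min\{a,s^2\}$. Put $I=-f(c)>0$.

**Lemma 2.** $E_d\le Q(\sqrt{2dI})+\mathcal T(x_1)$.

*Proof.* For $t=x+iy$ with $x<a$ and $0<y<\pi/2$,
$$f'(t)=\frac{t}{s^2}-\frac{\sinh2(a-x)-i\sin2y}{\cosh2(a-x)+\cos2y},\qquad \operatorname{Im}f(t)=\frac{xy}{s^2}-\arctan\big(\tanh(a-x)\tan y\big).$$
Thus $\operatorname{Im}f'>0$, and $\operatorname{Re}f'$ strictly decreases in $y$. Since $\operatorname{Im}f(t)=\int_0^y\operatorname{Re}f'(x+iv)\,dv$,
$$\operatorname{Re}f'(t)<\operatorname{Im}f(t)/y<f'(x).\tag{7}$$

*The path.* For fixed $y$, $\operatorname{Im}f$ increases in $x$. It is negative at $x=0$ and positive as $x\to x_1$, so it has a unique zero $x(y)$, which is smooth in $y$. By (7), $x(y)>c$ and $\operatorname{Re}f'<0$ on the curve $t(y)=x(y)+iy$. Consequently $x'=-\operatorname{Re}f'/\operatorname{Im}f'>0$. The formula for $\operatorname{Im}f$ shows that the curve runs from $c$ to $x_1+i\pi/2$. The real function $P(y)=-f(t(y))$ starts at $I$ and increases, because $P'=\operatorname{Im}f'-x'\operatorname{Re}f'>0$.

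*An angle bound.* Let $\alpha(y)=\arg t(y)$. We claim that
$$P(y)\cos^2\alpha(y)\ge I.\tag{8}$$
Fix $y$, let $k=\tan\alpha(y)$, and follow the ray $z(\rho)=\rho(1+ik)$. For $0<\rho\le c$ it lies to the left of the curve. Let $\rho_0\in(c,x(y)]$ be the parameter at which it first meets the curve. For $0<\rho\le\rho_0$ we have $\operatorname{Im}f(z(\rho))\le0$, so (7) gives $\operatorname{Re}f'(z(\rho))<\min\{0,f'(\rho)\}$. The number $f(z(\rho_0))=(1+ik)\int_0^{\rho_0}f'(z(\rho))\,d\rho$ is real. Hence
$$\frac{f(z(\rho_0))}{1+k^2}=\int_0^{\rho_0}\operatorname{Re}f'(z(\rho))\,d\rho\le\int_0^cf'(\rho)\,d\rho=-I.$$
Since $k\rho_0\le y$, we conclude that $P(y)\ge P(k\rho_0)\ge I(1+k^2)$, which is (8).

*The comparison.* In (5), follow the curve and then go vertically upward. The vertical part contributes at most $\mathcal T(x_1)$. Let $y_z=\sup\{y:P(y)\le z\}$. By Fubini's theorem and (8), the curve contributes
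$$\frac1\pi\int_0^{\pi/2} e^{-dP(y)}\alpha'(y)\,dy=\frac d\pi\int_I^\infty e^{-dz}\alpha(y_z)\,dz\le\frac d\pi\int_I^\infty e^{-dz}\arccos\sqrt{I/z}\,dz.$$
The last expression equals $\frac1\pi\int_0^{\pi/2}e^{-dI/\cos^2\alpha}\,d\alpha$, which is Craig's formula for $Q(\sqrt{2dI})$. ∎

### B.4 Proof of part (a)

Let $D=d$. Put $u=1/(d\lambda^2)$, $w=1-u$ and $\eta=dI-s^2/2$. By (3),
$$s^2=\kappa w/u,\qquad\tau^2=\ell w,\qquad T=\ell\Big(1-\frac{1-\delta}{d}\Big)\le\ell.$$

**Lemma 3.** *We have $\eta\ge0.15\,\ell w^2$ and $\eta\ge\frac\kappa2\big(1-\frac{3r^2}{2+\delta}\big)$.*

*Proof.* The inequality $\log\cosh x\le x^2/2$ gives $2I\ge\ell-a^2/(1+s^2)$, that is, $2\eta\ge\kappa-a^2/T$. The second bound follows from $a^2=\kappa\ell r^2$ and $T\ge\ell(2+\delta)/3$.

For the first bound, write $m=\tanh(a-c)=\lambda z$ with $0<z<1$. We have $c=s^2m$ and $\log\cosh(a-c)=m(a-c)-\int_0^m\operatorname{artanh}x\,dx$. Expanding in series,
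$$2I=s^2m^2+\sum_{k\ge1}\lambda^{2k}\,\frac{z^{2k}-2kz+2k-1}{k(2k-1)}.$$
The numerator equals $(1-z)^2\sum_{j=0}^{2k-2}(2k-1-j)z^j$. Keep the terms $j=0,1$, and use $\frac{2k-2}{k(2k-1)}\ge\frac1{3(k-1)}$ for $k\ge2$. With $\beta=\lambda^2/3$, this gives
$$2I\ge s^2\lambda^2z^2+\ell(1-z)^2(1+\beta z).$$
Substituting $z=u(1+\zeta)$, where $\zeta>-1$, turns this into
$$2\eta/\kappa\ge\zeta^2+\beta(w-u\zeta)^2(1+\zeta).$$
If $\zeta\le0$, the right side is at least $\zeta^2+\beta w^2(1+\zeta)\ge\frac{11}{12}\beta w^2$. If $\zeta\ge0$, it is at least $\zeta^2+\beta(w-u\zeta)^2\ge\beta w^2/(1+\beta u^2)$, and $\beta u^2=u/(3d)\le1/9$. In both cases $\eta\ge0.45\,\kappa\beta w^2=0.15\,\ell w^2$. ∎

Since $R$ decreases, $Q(\sqrt{2dI})\le e^{-\eta}Q(s)$. By Lemma 2, it remains to prove
$$\mathcal T(x_1)/Q(s)<1-e^{-\eta}.\tag{9}$$
We write $M(a)^d=e^{X-s^2/2}$, where
$$X=\frac{a^2}{2\tau^2}-\frac\kappa2=\frac\kappa2\Big(\frac{r^2}{w}-1\Big).$$

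**Case 1: $s\le1$.** Here $1\ge s^2\ge3\ell-\kappa=2\ell-\ell/(e^\ell-1)$. This forces $\ell<0.85$, and so $a^2<0.98$. Since $c<x_1\le a$, we have $|M(x_1+iv)|\le M(a)e^{-v^2/(2s^2)}$. Using $1/v\le4v/\pi^2$ for $v\ge\pi/2$, together with $\kappa\ge1$ and $R(s)\ge R(1)>0.2615$, we get
$$\frac{\mathcal T(x_1)}{Q(s)}\le\frac{4\tau^2}{\pi^3R(s)}e^{X-\pi^2/(8\tau^2)}\le0.3\,\tau^2e^{-0.74/\tau^2}\le\frac{0.3\,\tau^4}{0.74\,e}\le0.127\,\ell w^2.$$
Lemma 3 gives $1-e^{-\eta}\ge0.14\,\ell w^2$, so (9) holds.

In the remaining cases $s>1$, and then $x_1=a$. This is clear if $a\le1$. If $a>1$, then $s^2\ge\ell(3-\lambda^{-2})\ge0.86a\cdot1.27>a$. Lemma 1 therefore gives
$$\mathcal T(x_1)/Q(s)\le(\sqrt\ell/A)\,\Theta(\ell)\,e^X.$$

**Case 2: $s>1$ and $\ell\le1$.** Now $1/w=1+\kappa/s^2\le1+\kappa\le2.582$. Hence $X\le r^2\kappa^2/2=a^2/(2\lambda^2)\le0.932$. Also $\sqrt\ell/A\le0.54$ by (2), and $\Theta(\ell)\le0.01439\,\ell$. The left side of (9) is thus at most $0.02\,\ell$. By Lemma 3, the right side is at least $0.022\,\ell$.

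**Case 3: $s>1$ and $\ell\ge1$.** By (2), $\ell/A^2\le1/(1+\pi/\sqrt6)<4/9$. It suffices to show that
$$\Sigma:=e^{-\eta}+\tfrac23\Theta(\ell)e^X<1.$$
We use the second bound of Lemma 3 and $w\ge1-1/(3\lambda^2)$. On each interval below, take $r$ and $\lambda$ at the left endpoint, $\delta$ and $\Theta$ at the right endpoint, and $\kappa$ at the less favorable endpoint.

| $\ell$ | $\eta\ge$ | $X\le$ | $\Theta(\ell)\le$ | $\Sigma\le$ |
|---|---|---|---|---|
| $[1,1.25]$ | 0.054 | 0.504 | 0.0387 | 0.991 |
| $[1.25,1.6]$ | 0.101 | 0.313 | 0.0916 | 0.988 |
| $[1.6,2]$ | 0.174 | 0.125 | 0.170 | 0.969 |
| $[2,2.7]$ | 0.260 | −0.038 | 0.323 | 0.979 |
| $[2.7,4]$ | 0.425 | −0.264 | 0.597 | 0.960 |

For $\ell\ge4$ we have $r^2\le0.4435$, $w\ge0.6604$ and $\kappa\ge\ell$. Hence $\eta\ge0.167\ell$ and $X\le-0.164\ell$, so
$$\Sigma\le e^{-0.668}+\frac{4\ell}{9e}e^{-0.164\ell}<0.89.$$
This proves (a). ∎

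### B.5 Proof of part (b)

Let $D=d+1$. By (3),
$$1+s^2=\ell(d+\delta),\qquad T=\ell(1+\delta/d)\le7\ell/6,\qquad\tau^2\le\ell.$$

**Case 1: $s^2\le0.4$.** Replace the signs one at a time by Gaussians with the same mean and variance. The resulting error is $Q(z)$, where $z=s\sqrt{d/F}$ and $F=D-\delta s^2\ge d+0.8$ is as in Section 4. Therefore
$$Q(z)-Q(s)\ge\varphi(s)(s-z)\ge\frac{0.3266\cdot0.4\,s}{d+0.8}\ge0.103\,\frac sd.$$

A centered sign has third moment $-2\lambda(1-\lambda^2)$. Its fourth moment and that of its Gaussian replacement sum to $4(1-\lambda^2)$. We also have $\|Q'''\|_\infty\le0.399$, $\|Q''''\|_\infty\le0.551$, and $d\lambda^2\le F\lambda^2\le1+s^2\le1.4$. Taylor's theorem gives
$$|E_d-Q(z)|\le d\Big(\frac{0.399\cdot2\lambda\tau^3}{6}+\frac{0.551\cdot4\tau^4}{24}\Big)\le0.087\,\frac sd.$$
Hence $E_d>Q(s)$.

**Case 2: $s^2\ge0.4$ and $\ell\le1.5$.** We first claim that, for $v\ge0$,
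$$0\le e^{-dv^2/2}-\cos^d(v)\,\mathbf 1_{\{v\le\pi/2\}}\le\frac{dv^4}{8}e^{-dv^2/2}.\tag{10}$$
For $v>\pi/2$ this holds because $dv^4/8>1$. For $v\le\pi/2$, put $g(v)=e^{v^2/2}\cos v$, so that $0\le g\le e^{-v^4/12}$. Then
$$-(g^3)'=3g^2e^{v^2/2}(\sin v-v\cos v)\le v^3e^{v^2/2-v^4/6}\le e^{3/8}v^3\le\tfrac32v^3.$$
Bernoulli's inequality now gives $1-g^d\le\frac d3(1-g^3)\le dv^4/8$, which proves (10).

Take the path $\operatorname{Re}t=a$ in (5), on which $\cosh(a-t)=\cos v$. Let $\varrho=a^2/T$. Replacing $\cos^dv$ by $e^{-dv^2/2}$ turns the integral into
$$e^{-d\ell/2}\,\mathbb E\big[e^{aZ}Q(\tau Z)\big]=e^{(\varrho-d\ell)/2}R(s\sqrt\varrho),\qquad Z\sim N(0,d).$$
By (10), the replacement changes the value by at most
$$\mathcal T(a)+\frac{M(a)^d}{\pi a}\int_0^\infty\frac{dv^4}{8}e^{-v^2/(2\omega^2)}\,dv=\mathcal T(a)+M(a)^d\,\frac{3d\omega^5}{8a\sqrt{2\pi}}.$$
Apply Lemma 1 and (6), and use $a^2/\tau^2=\varrho+\varrho/s^2$ and $d\ell=1+s^2-\delta\ell$. We obtain
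$$\frac{E_d}{Q(s)}\ge e^{\delta\ell/2}\,\frac{e^{(\varrho-1)/2}}{\sqrt\varrho}\left(\frac{\sqrt\varrho\,R(s\sqrt\varrho)}{R(s)}-\varepsilon\right),\qquad\varepsilon=e^{\varrho/(2s^2)}\left(\frac{3Ts^4}{8(1+s^2)^3}+\frac aA\,\Theta(T)\right).$$
Here $e^{(\varrho-1)/2}\ge\sqrt\varrho$. The monotonicity of $R$ and of $xR(x)$ gives $\sqrt\varrho\,R(s\sqrt\varrho)/R(s)\ge\min\{1,\sqrt\varrho\}$. So it suffices to prove
$$(1-\sqrt\varrho)_++\varepsilon<1-e^{-\delta\ell/2}.\tag{11}$$

We first bound $\varrho$. Write $\varrho=(a^2/\ell)(1-\theta)$, where
$$\theta=\frac{\delta}{d+\delta}=\frac{\delta\ell}{1+s^2}\le\min\Big\{\frac17,\frac{5\ell}{14}\Big\}.$$
Since $\delta>1/3$ for $\ell\le1.5$, (2) gives
$$\varrho\le1+\frac\ell4-\theta=1+\frac{(1+s^2)/4-\delta}{d+\delta}\le1+\frac{s^2}{12}.$$
The lower bound in (2) gives $1-\varrho\le(1-\ell)/7$, and also $1-\varrho\le3\ell/14$ when $\ell\le0.4$. Hence $1-\varrho\le\min\{(1-\ell)/7,\,3\ell/14\}\le3/35$ for all $\ell$, and
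$$(1-\sqrt\varrho)_+\le\min\{0.11\,\ell,\ 0.0731(1-\ell)_+\}.$$

We next bound $\varepsilon$. The function $x^2(1+x)^{-3}e^{1/(2x)}$ has its critical points at $1/2$ and $1$. On $x\ge0.4$ its maximum is $\sqrt e/8$, attained at $x=1$. Also $a/A\le2/3$, and $s^2\ge s_0^2:=\max\{0.4,\frac{10}3\ell-1\}$. Therefore
$$\varepsilon\le0.0941\,\ell+0.7\,e^{1/(2s_0^2)}\,\Theta(7\ell/6).$$

Divide (11) by $\ell$. On each interval below, evaluate the bound on $(1-\sqrt\varrho)_+/\ell$ and $s_0$ at the left endpoint. Evaluate the increasing function $\Theta(7\ell/6)/\ell$ and the decreasing function $(1-e^{-\delta\ell/2})/\ell$ at the right endpoint.

| $\ell$ | $(1-\sqrt\varrho)_+/\ell\le$ | $\varepsilon/\ell\le$ | $(1-e^{-\delta\ell/2})/\ell\ge$ |
|---|---|---|---|
| $(0,0.5]$ | 0.110 | 0.097 | 0.216 |
| $[0.5,0.8]$ | 0.074 | 0.113 | 0.199 |
| $[0.8,1.2]$ | 0.019 | 0.141 | 0.178 |
| $[1.2,1.5]$ | 0 | 0.160 | 0.165 |

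Thus (11) holds.

**Case 3: $\ell\ge1.5$.** Here $s^2\ge3\ell-1>2$, so (4) gives $1/R(s)\ge\sqrt{2\pi d\ell}$. By (1),
$$\frac{E_d}{Q(s)}\ge\frac{\sqrt{2\pi d\ell}}{H(\ell)}\sum_kb_ke^{ak}Q(\tau k),\qquad H(\ell)=\exp\frac{\ell}{2(e^\ell-1)}.$$
The function $H$ is decreasing. For $k>0$, the terms $k$ and $-k$ together contribute at least $b_k[e^{-ak}+2\sinh(ak)Q(k\sqrt\ell)]$, because $\tau^2\le\ell$.

Suppose that $d$ is even. Passing from $d$ to $d+2$ multiplies $b_0$ by $(d+1)/(d+2)$, so $\sqrt d\,b_0$ increases. Hence $\sqrt{2\pi d}\,b_0\ge1.879$ for $d\geq4$. Also $b_2/b_0\ge2/3$. Keeping $k=0,\pm2$,
$$H(\ell)\frac{E_d}{Q(s)}\ge1.879\sqrt\ell\,\Big(\frac12+\frac23\big[e^{-2a}+2\sinh(2a)Q(2\sqrt\ell)\big]\Big).$$
For $\ell\ge2$ the right side exceeds $1.32$. For $1.5\le\ell\le2$ the bracket is at least $0.073$, so the right side exceeds $1.26$. In both cases it exceeds $H(1.5)<1.241$.

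Suppose that $d$ is odd. Passing from $d$ to $d+2$ multiplies $b_1$ by $(d+2)/(d+3)$, so $\sqrt d\,b_1$ increases. Hence $\sqrt{2\pi d}\,b_1\ge1.628$ for $d\geq3$. Keeping $k=\pm1$ and using $\sinh a=\lambda e^{\ell/2}$,
$$H(\ell)\frac{E_d}{Q(s)}\ge1.628\,\big(\sqrt\ell\,e^{-a}+2\lambda\sqrt\ell\,R(\sqrt\ell)\big).$$
The first summand decreases for $\ell\ge1$, and the second increases. Evaluating at endpoints gives the following bounds.

| $\ell$ | first summand $\ge$ | second summand $\ge$ | right side $\ge$ | $H(\ell)\le$ |
|---|---|---|---|---|
| $[1.5,2]$ | 0.269 | 0.504 | 1.258 | 1.241 |
| $[2,3]$ | 0.195 | 0.562 | 1.232 | 1.170 |
| $[3,4]$ | 0.135 | 0.630 | 1.245 | 1.082 |
| $[4,\infty)$ | 0 | 0.666 | 1.084 | 1.039 |

So $E_d>Q(s)$ in every case. This proves (b) and completes the proof of Theorem 2. ∎

## Appendix C: Limitation

We work in the setting of Theorem 2 of Ma et al.: two balanced classes, Gaussian features with identity covariance, and one convolution without a self-loop. We do not treat their multi-class extension, deeper networks, or the cost of learning the classifier. If an integer degree lies strictly between $D-1$ and $D$, either outcome can occur, and it is decided by evaluating the finite sum in Proposition 1.
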